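# Stable Principal Projection: Unbiased Online Encoders with the Least Basis Drift up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online label space dimension reduction often maintains a fractional matrix $U_t$ and samples a rank-$M$ encoder whose projection has mean $U_t$. Each change of the encoder disturbs the regressor trained on its codes, a problem known as basis drifting. We ask how much drift this sampling step forces. The answer is, up to universal constants,
$$\|\sqrt{U_t}-\sqrt{U_{t+1}}\|_F^2+\|\sqrt{I-U_t}-\sqrt{I-U_{t+1}}\|_F^2 .$$
No unbiased sampler has smaller expected squared drift, and one online sampler, stable principal projection (SPP), attains this order in every iteration of every fixed sequence. The constants depend on neither the number of labels nor the code dimension. Samplers that select eigenvectors can be worse by an unbounded factor. For complex encoders, a shared random seed suffices. For real encoders, a topological obstruction forces every sampler without memory to lose a logarithmic factor.

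## 1 Introduction

In multi-label classification, each instance carries a vector of $K$ labels. Label space dimension reduction (LSDR) compresses this vector to $M<K$ coordinates and learns a regressor for the compressed code [20]. Dynamic principal projection (DPP), due to Chu, Huang and Lin [8], does so online. It runs an online principal component analysis (PCA) algorithm [3] to obtain a matrix $U_t$, and then samples an encoder $P_t$ with $\mathbb E[P_t^\top P_t]=U_t$. This identity transfers the reconstruction guarantee of $U_t$ to $P_t$.

The regressor, however, was trained on the codes of earlier encoders. Chu et al. call this *basis drifting* and give two ways to repair the regressor. One stores a full-size regression matrix. The other, principal basis transform (PBT), projects the regressor onto the new basis and discards what does not fit. Both take the movement of the encoder as given.

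Yet the identity $\mathbb E[P_t^\top P_t]=U_t$ leaves much freedom, both in the law of each encoder and in the dependence between encoders. We therefore ask: **among all unbiased samplers, how little can the encoder move?**

We formalize the question in Section 2. In Section 3, we state the answer and solve the problem for complex encoders. The main step is a dimension-free lower bound on how strongly the mean of a Gaussian sketch responds to its covariance. In Section 4, we convert complex encoders into real ones of the same rank. Section 5 shows that the sampler must leave the eigenbasis and must have memory. It also derives an online PCA algorithm with $\sqrt T$ regret whose total drift is independent of the horizon $T$. We conclude in Section 6. All proofs are in Appendix A.

## 2 Preliminaries and Related Work

Fix $1\le M<K$. Let $\mathcal F$ be the set of real symmetric $K\times K$ matrices with $0\preceq U\preceq I$ and $\operatorname{tr}U=M$, and let $\mathcal F_{\mathbb C}$ be its Hermitian counterpart. We call $U$ *interior* if $0\prec U\prec I$. Unmarked matrix norms are Frobenius norms.

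An *encoder* is a matrix $P\in\mathbb R^{M\times K}$ with orthonormal rows, and $\Pi=P^\top P$ is its projection. An *online sampler* receives $U_1,U_2,\ldots\in\mathcal F$ one at a time and outputs $P_t$ after seeing $U_t$. It must satisfy $\mathbb E\Pi_t=U_t$ for every sequence fixed in advance. The matrices of DPP depend only on the labels, so they form such a sequence whenever the data stream is fixed in advance. A *memoryless sampler* is a family of random rank-$M$ projections $\Pi(U)$ on one probability space, with $\mathbb E\Pi(U)=U$.

We measure drift by $\|P_{t+1}-P_t\|^2$. This quantity bounds what PBT discards. Indeed, PBT replaces a regressor $W$ by $W'=WP_tP_{t+1}^\top$, and
$$\|WP_t-W'P_{t+1}\|=\|W(P_t-P_{t+1})(I-\Pi_{t+1})\|\le\|W\|_2\,\|P_{t+1}-P_t\| .$$

Call $P'$ *aligned* with $P$ if it is the closest encoder to $P$ among those with projection $\Pi'$. If $\theta_i$ are the principal angles between the subspaces, then $\|\Pi-\Pi'\|^2=2\sum_i\sin^2\theta_i$, and alignment gives $\|P-P'\|^2=2\sum_i(1-\cos\theta_i)$. Hence
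$$\tfrac12\|\Pi-\Pi'\|^2\le\|P-P'\|^2\ \text{ always},\qquad \|P-P'\|^2\le\|\Pi-\Pi'\|^2\ \text{ when aligned}. \tag{1}$$
The same holds over $\mathbb C$. It therefore suffices to control the projections.

The standard samplers for online PCA diagonalize $U_t$ and select $M$ eigenvectors [8, 16, 22]. They are unbiased, but come with no bound on drift. Woodruff and Zhou [23] study the total of $\|\Pi_{t+1}-\Pi_t\|^2$ for streaming low-rank approximation. Their constraint is approximation quality, whereas ours is a prescribed mean.

The closest problem is *correlated sampling on the hypersimplex*, in which $U$ and $\Pi$ are both diagonal. There the goal is drift at most a multiple of the $\ell_1$ distance between the inputs. Naor et al. [15] obtained the multiple $O(\log M)$. A constant was then reached through the work of Anari, Haqi and Ma [1] and of Cesari and Colomboni [6]. We follow their general plan of differentiating a sampler along a path and using a spectral gap, and our Lemma 5 has the form of the normalized covariance bound in [6]. It concerns a different distribution, and we do not use their results. Those results do not handle changing eigenvectors. Conversely, our sampler does not output coordinate subspaces, so it does not solve their problem.

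Our complex sampler uses the matrix angular Gaussian family [7]. Carmon et al. [5] use its real rank-one version for online PCA, and prove that its mean map is smooth and onto. We need an inequality in the opposite direction, at every rank. Means of Gaussian projections are also estimated in [9]. For rank one, the link between overlaps of ensembles and square roots of their means goes back to Uhlmann [21]. To our knowledge, no earlier work gives an unbiased subspace sampler with optimal drift.

## 3 Stable Principal Projection

In this section, we first identify the least possible drift. We then construct the complex part of SPP.

### 3.1 The Least Possible Drift

Define the metric $h$ by
$$h(U,U')^2=\|\sqrt U-\sqrt{U'}\|^2+\|\sqrt{I-U}-\sqrt{I-U'}\|^2 .$$
This expression is familiar from the work of Powers and Størmer [17], whose inequality bounds it by twice the trace norm of $U-U'$. It can be much smaller. If all eigenvalues of both matrices lie in $[\alpha,1-\alpha]$, then $h^2\le\|U-U'\|^2/(2\alpha)$.

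**Theorem 1.** *Any two jointly distributed rank-$M$ projections with means $U$ and $U'$ satisfy $\mathbb E\|\Pi-\Pi'\|^2\ge\frac12h(U,U')^2$. Their encoders satisfy $\mathbb E\|P-P'\|^2\ge\frac14h(U,U')^2$.*

This lower bound is a short consequence of Lieb's concavity theorem. It applies even to a sampler that knows both matrices in advance and has no other task. Our main result is that a single online sampler matches it for all consecutive pairs.

**Theorem 2.** *Let $C=1.1\times10^5$. For all $1\le M<K$, there is an online sampler such that, for every fixed sequence in $\mathcal F$ and every $t$,*
$$\mathbb E[P_t^\top P_t]=U_t,\qquad \mathbb E\|P_{t+1}-P_t\|^2\le C\,h(U_t,U_{t+1})^2 .$$

We have not optimized $C$. The proof bounds the speed of a random projection as its mean moves along a segment. For interior $U$ with eigenvalues $u_i$, and a Hermitian $\Delta$ written in an eigenbasis of $U$, put
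$$m_{ij}=u_i(1-u_j)+u_j(1-u_i),\qquad \|\Delta\|_U^2=\sum_{i,j}\frac{|\Delta_{ij}|^2}{m_{ij}} .$$

**Lemma 3.** *Let $U_0,U_1$ be interior matrices of any size, and let $U_r=(1-r)U_0+rU_1$. Then*
$$\int_0^1\|U_1-U_0\|_{U_r}\,dr\le\frac{\pi}{\sqrt2}\,h(U_0,U_1).$$

### 3.2 Shaping a Gaussian Subspace

Draw one matrix $G\in\mathbb C^{K\times M}$ of independent standard complex Gaussians. For $S\succ0$, let $\Phi(S)$ be the orthogonal projection onto the column space of $SG$. We will choose $S$ so that $\mathbb E\Phi(S)=U$.

The difficulty is that a small change of $U$ might require a large change of $S$. To exclude this, we need the mean explicitly. By unitary invariance, it suffices to take $S=\operatorname{diag}(\sqrt{w_1},\ldots,\sqrt{w_K})$. For $s\in\mathbb R$, define
$$p_k(s)=\frac{w_ke^s}{1+w_ke^s},\qquad q_k(s)=1-p_k(s),\qquad v_k(s)=p_k(s)q_k(s).$$
Under $\mathbb P_s$, let $b_1,\ldots,b_K$ be independent Bernoulli variables with means $p_k(s)$. Write $N=\sum_kb_k$, and write $N^{-i}$ and $N^{-ij}$ for the sums with the indicated terms omitted.

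**Lemma 4.** *For diagonal $S$, we have $\mathbb E\Phi(S)=\operatorname{diag}(u)$, where*
$$u_i=\int_{\mathbb R}v_i(s)\,\mathbb P_s(N^{-i}\le M-1)\,ds .$$
*For $i\ne j$,*
$$\gamma_{ij}:=\mathbb E|\Phi_{ij}|^2=-\frac{\partial u_i}{\partial\log w_j}=\int_{\mathbb R}v_i(s)v_j(s)\,\mathbb P_s(N^{-ij}=M-1)\,ds .$$

The lemma follows from a formula of Gao, Smith and Clark [10] for multi-antenna receivers. It says that $u_i$ is the probability that $i$ is among the $M$ largest of the numbers $\log w_k+\xi_k$, with $\xi_k$ independent standard logistic variables. These are the inclusion probabilities of Rosén's Pareto sampling [18].

The next lemma is the central estimate. It holds however close the $u_i$ are to $0$ or $1$.

**Lemma 5.** *Let $c=1/112$. For all positive weights, all $i$ and all $x\in\mathbb R^K$,*
$$\sum_{j\ne i}\gamma_{ij}\ge c\,u_i(1-u_i),\qquad \sum_{i<j}\gamma_{ij}(x_i-x_j)^2\ge c\min_{\lambda\in\mathbb R}\sum_iu_i(1-u_i)(x_i-\lambda)^2 .$$

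Lemma 5 controls changes of the eigenvalues. The unitary invariance of $G$ then gives control of changes of the eigenvectors.

**Theorem 6.** *Every interior $U\in\mathcal F_{\mathbb C}$ equals $\mathbb E\Phi(S)$ for a unique $S=S(U)\succ0$ with determinant one, and $S(U)$ is real when $U$ is real. Moreover,*
$$\mathbb E\|\Phi(S(U))-\Phi(S(U'))\|^2\le112\pi^2\,h(U,U')^2 .$$
*This sampler extends to a memoryless complex sampler on all of $\mathcal F_{\mathbb C}$ with the same bound.*

## 4 Generalization to Real Encoders

For real $U$, the matrix $\operatorname{Re}\Phi(S(U))$ has mean $U$, but it is not a projection and its rank can be $2M$. In this section, we round it a second time. We assume $2M\le K$, since otherwise we can sample the complementary subspace from $I-U$.

For a complex symmetric $M\times M$ matrix $Z$, let
$$\hat Z=\begin{pmatrix}\operatorname{Re}Z&\operatorname{Im}Z\\ \operatorname{Im}Z&-\operatorname{Re}Z\end{pmatrix}.$$
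This is the real symmetric matrix of the map $z\mapsto Z\bar z$. If $Z$ is also unitary, then $\hat Z^2=I$ and $\operatorname{tr}\hat Z=0$. In that case $L(Z)=(I+\hat Z)/2$ is a real projection of rank $M$.

Let $V\in\mathbb C^{K\times M}$ have orthonormal columns, and put
$$R=[\operatorname{Re}V,\ \operatorname{Im}V],\qquad B=V^\top V,\qquad H=R^\top R=\tfrac12(I+\hat B). \tag{2}$$
Then $RR^\top=\operatorname{Re}(VV^*)$. If $R$ has full column rank, then $\|B\|_2<1$, and $O=RH^{-1/2}$ has orthonormal columns. Thus a random symmetric unitary $Z$ with mean $B$ gives a real rank-$M$ projection
$$\Pi=O\,L(Z)\,O^\top,\qquad \mathbb E\Pi=OHO^\top=\operatorname{Re}(VV^*). \tag{3}$$

To choose $Z$, we use the following classical facts about the Siegel disk $\mathbb D=\{B=B^\top:\|B\|_2<1\}$ [11].

- The real symplectic group acts transitively on $\mathbb D$ by matrix Möbius maps. Each map is holomorphic near the closure of $\mathbb D$ and preserves the symmetric unitary matrices.
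- The maps that fix $0$ are $Z\mapsto aZa^\top$ with $a$ unitary.
- For symmetric $A_r$, the flow of $\dot Z=A_r-Z\bar A_rZ$ consists of such Möbius maps.

Let $Z_0=aa^\top$ with $a$ Haar unitary. Define $\nu_B$ as the law of $g(Z_0)$, where $g$ is any Möbius map with $g(0)=B$. By the second fact, this law does not depend on the choice of $g$. Every Möbius map $g$ therefore carries $\nu_B$ to $\nu_{g(B)}$.

To move from $B$ to $B'$, let $B_r=(1-r)B+rB'$ and run the flow
$$\dot Z=A_r-Z\bar A_rZ,\qquad\text{where } A_r-B_r\bar A_rB_r=B'-B,\quad 0\le r\le1 . \tag{4}$$
The equation for $A_r$ has a unique solution, which is symmetric, because $\|B_r\|_2<1$.

**Lemma 7.** *The law $\nu_B$ has mean $B$. The flow (4) takes $Z\sim\nu_B$ to $Z'\sim\nu_{B'}$. With $H=(I+\hat B)/2$ and $H'=(I+\hat B')/2$,*
$$\mathbb E\|L(Z)-L(Z')\|^2\le\pi^2\|\sqrt H-\sqrt{H'}\|^2 .$$

**Lemma 8.** *Suppose that $V$ and $V'$ give matrices $R$ and $R'$ of full column rank. For $Z\sim\nu_B$, the law of $\Pi$ in (3) depends only on $VV^*$. Under the coupling (4),*
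$$\mathbb E\|\Pi-\Pi'\|^2\le95\,\|V-V'\|^2 .$$

Algorithm 1 combines the two stages for interior matrices. Boundary matrices, such as the low-rank iterates of DPP, are handled by a limit in the proof of Theorem 2.

> **Algorithm 1: Stable Principal Projection**
>
> Draw $G$ once. Upon receiving $U_t$:
> 1. Let $V_t$ be an orthonormal basis of the columns of $S(U_t)G$, aligned with $V_{t-1}$.
> 2. Form $R_t,B_t,H_t$ by (2), and set $O_t=R_tH_t^{-1/2}$.
> 3. If $t=1$, draw $Z_1\sim\nu_{B_1}$. Otherwise, move $Z_{t-1}$ to $Z_t$ by the flow (4) from $B_{t-1}$ to $B_t$.
> 4. Output the encoder of $O_tL(Z_t)O_t^\top$ that is aligned with $P_{t-1}$.

## 5 Necessity and Consequences

We now examine two features that distinguish SPP from the usual samplers: it does not select eigenvectors, and it carries a state. We then apply it to online PCA.

### 5.1 Necessity of Leaving the Eigenbasis

Take $K=2$, $M=1$ and a small $\epsilon>0$. Consider
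$$U=\tfrac12\begin{pmatrix}1+\epsilon&0\\0&1-\epsilon\end{pmatrix},\qquad U'=\tfrac12\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix}.$$
Every eigenvector of $U$ is at $45^\circ$ to every eigenvector of $U'$. Any sampler that selects eigenvectors, including that of DPP, has $\|\Pi-\Pi'\|^2=1$ however its draws are coupled. The drift of SPP is $O(\epsilon^2)$.

There is a gain even when the eigenvectors stay fixed. If $U'$ is obtained from $U$ by doubling $\epsilon$, an eigenvector sampler must switch with probability at least $\epsilon/2$. Its drift is then at least $\epsilon$, while that of SPP is again $O(\epsilon^2)$.

### 5.2 Necessity of Memory

Step 3 of Algorithm 1 depends on the history, whereas the complex sampler of Theorem 6 does not. This difference cannot be removed.

**Theorem 9.** *There are universal constants $c_0,\epsilon_0>0$ with the following property. For all $1\le M<K$, every real memoryless sampler and every $0<\epsilon\le\epsilon_0$, there are $U,U'\in\mathcal F$ with*
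$$h(U,U')\le\epsilon,\qquad\mathbb E\|\Pi(U)-\Pi(U')\|^2\ge c_0\,\epsilon^2\log(1/\epsilon).$$

For $K=2$, the set $\mathcal F$ is a disk and the real projections form its boundary. A memoryless sampler maps the disk to the circle while fixing the circle, so it must contain a vortex. The proof is a discrete form of the logarithmic energy bound for vortices [12, 19].

### 5.3 Total Drift in Online PCA

Theorem 2 can be applied to any online PCA algorithm without changing its expected reconstruction error. For a standard entropic algorithm, it gives the following bound.

**Corollary 10.** *Let $D=M\log(eK/M)$. There is an online algorithm such that, for every fixed sequence $y_1,\ldots,y_T$ with $\|y_t\|\le1$,*
$$\mathbb E\sum_{t=1}^T\|(I-\Pi_t)y_t\|^2-\min_\Pi\sum_{t=1}^T\|(I-\Pi)y_t\|^2\le\sqrt{DT},\qquad \sum_{t=1}^{T-1}\mathbb E\|P_{t+1}-P_t\|^2\le\frac{CD}4 .$$
*The minimum is over projections of rank $M$.*

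With these encoders, the expected squared norms discarded by PBT sum to $O(D)$ over the whole stream, provided the regressors have operator norm $O(1)$.

## 6 Conclusion

We determined how much basis drift unbiased sampling forces. It is $\Theta(h(U_t,U_{t+1})^2)$ in each iteration, with universal constants, and one online sampler attains this order throughout. Shared randomness suffices for complex encoders, while real encoders need memory.

The result concerns drift only. The constant is large, we give no running-time bound or experiments, and we do not claim that SPP improves prediction accuracy. The cost-sensitive variant of DPP is not covered, because its matrices depend on earlier predictions. Natural next steps are to find the best constant, to implement the sampler efficiently for low-rank $U_t$, and to decide whether the logarithm in Theorem 9 is the entire price of having no memory.

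## Appendix A. Proofs of Lemmas and Theorems

### A.1 Proof of Theorem 1

The map $(X,Y)\mapsto\operatorname{tr}(\sqrt X\sqrt Y)$ is jointly concave on positive semidefinite matrices [13]. A projection is its own square root, so $\mathbb E\operatorname{tr}(\Pi\Pi')\le\operatorname{tr}(\sqrt U\sqrt{U'})$. Therefore
$$\mathbb E\|\Pi-\Pi'\|^2=2M-2\,\mathbb E\operatorname{tr}(\Pi\Pi')\ge\|\sqrt U-\sqrt{U'}\|^2 .$$
Apply the same argument to $I-\Pi$ and $I-\Pi'$, and average the two bounds. The claim for encoders follows from (1). ∎

### A.2 Proof of Lemma 3

Let $\Delta=U_1-U_0$, fix $0<r<1$, and work in an eigenbasis of $U_r$. Since $m_{ij}\ge\frac12(u_i+u_j)(2-u_i-u_j)$,
$$\frac1{m_{ij}}\le\frac1{u_i+u_j}+\frac1{2-u_i-u_j}.$$
Put $X_{ij}=\Delta_{ij}/(u_i+u_j)$ and $\beta=\sum_{i,j}|\Delta_{ij}|^2/(u_i+u_j)$. Then $\beta=\operatorname{tr}(X\Delta)=2\operatorname{tr}(X^2U_r)$.

With $E=\sqrt{U_1}-\sqrt{U_0}$, we have $\Delta=\sqrt{U_1}E+E\sqrt{U_0}$. Two applications of Cauchy–Schwarz give
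$$\beta\le\|E\|\left(\|X\sqrt{U_1}\|+\|\sqrt{U_0}X\|\right)\le\|E\|\sqrt{\frac{\operatorname{tr}(X^2U_r)}{r(1-r)}} .$$
Thus $\beta\le\|E\|^2/(2r(1-r))$. Adding the same bound for $I-U_r$ yields
$$\|\Delta\|_{U_r}^2\le\frac{h(U_0,U_1)^2}{2r(1-r)}.$$
The claim follows from $\int_0^1(r(1-r))^{-1/2}dr=\pi$. ∎

### A.3 Proof of Lemma 4

We use the noise-free case of the formula in [10]. Let $g,g_1,\ldots,g_n$ be independent standard complex Gaussian vectors in $\mathbb C^M$, with $n\ge M$, and let $w_k>0$. Then, for $\tau>0$,
$$\mathbb P\Big(g^*\big(\textstyle\sum_kw_kg_kg_k^*\big)^{-1}g>\tau\Big)=\dfrac{\sum_{m=0}^{M-1}e_m(w)\,\tau^m}{\prod_k(1+w_k\tau)}, \tag{5}$$
where $e_m$ is the $m$-th elementary symmetric polynomial.

The law of $\Phi$ is invariant under conjugation by diagonal unitary matrices, so its mean is diagonal. Let $g_k^*$ be the rows of $G$, and put $\zeta=g_i^*(\sum_{k\ne i}w_kg_kg_k^*)^{-1}g_i$. The Sherman–Morrison formula gives $\Phi_{ii}=p_i(\log\zeta)$. By (5), $\mathbb P(\log\zeta>s)=\mathbb P_s(N^{-i}\le M-1)$. Since $p_i'=v_i$, the formula for $u_i$ follows.

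Along any smooth curve of invertible matrices $S$,
$$\dot\Phi=(I-\Phi)X\Phi+\Phi X^*(I-\Phi),\qquad X=\dot SS^{-1}. \tag{6}$$
Derivatives and expectations commute, because $\Phi$ is a smooth function of $S$ and of the column space of $G$, which ranges over a compact set. By (6), $\partial\Phi_{ii}/\partial\log w_j=-|\Phi_{ij}|^2$ for $j\ne i$. Differentiating the integral for $u_i$ gives the integral for $\gamma_{ij}$. ∎

### A.4 Proof of Lemma 5

Rescaling $w$ only translates $s$, so assume $\sum_kp_k(0)=M$. We write $p_k,q_k,v_k$ for the values at $s=0$, and set
$$\rho_{ij}(s)=v_i(s)v_j(s)\,\mathbb P_s(N^{-ij}=M-1),\qquad D_i=\sum_{j\ne i}\rho_{ij}(0).$$
We will compare both $\gamma_{ij}=\int\rho_{ij}$ and $u_i(1-u_i)$ with these quantities at $s=0$.

Let $\Lambda_k(s)=\log(q_k+p_ke^s)-p_ks\ge0$ and $\Lambda=\sum_k\Lambda_k$. The likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ is $e^{s(N-M)-\Lambda(s)}$. Since $\rho_{ij}(s)=p_i(s)q_j(s)\,\mathbb P_s(b_i=0,b_j=1,N=M)$, we obtain
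$$\frac{\rho_{ij}(s)}{\rho_{ij}(0)}=e^{-\Lambda(s)}\frac{p_i(s)q_j(s)}{p_iq_j}=e^{(q_i-p_j)s-\Lambda(s)-\Lambda_i(s)-\Lambda_j(s)}. \tag{7}$$
Put $\bar v=\sum_kv_k$ and $\phi(s)=e^s-1-s$, and define $a>0$ by $\bar v\,\phi(a)=1$. We use repeatedly that $\phi(s)/s^2$ increases for $s>0$.

*Step 1: $\gamma_{ij}\ge a\,\rho_{ij}(0)$.* We have $\Lambda_k''(s)=v_k(s)\le v_ke^{|s|}$. Hence $\Lambda(s)\le\bar v\,\phi(|s|)\le s^2/a^2$ for $|s|\le a$. Also $\Lambda_i+\Lambda_j\le\Lambda$. Integrate (7) over $[-a,a]$, pairing $s$ with $-s$ to remove the linear term. By Jensen's inequality,
$$\frac{\gamma_{ij}}{\rho_{ij}(0)}\ge2a\int_0^1e^{-2r^2}dr\ge2ae^{-2/3}\ge a .$$

*Step 2: $J_\pm:=\int_0^\infty e^{-\Lambda(\pm s)}ds\le7a$.* Under $\mathbb P_0$, the integer variable $Y=N-M$ has mean zero, variance $\bar v$ and fourth moment at most $\bar v+3\bar v^2$. Hölder's inequality gives
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{\bar v}{2\sqrt{1+3\bar v}} .$$
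By integrality, $\mathbb EY_+^2\ge\max\{\mathbb EY_+,(\mathbb EY_+)^2\}\ge\bar v/16$. Here the first term is used for $\bar v\le1$ and the second for $\bar v\ge1$.

Since $\phi\ge0$ and $\phi(ns)\ge n^2\phi(s)$ for $n\ge1$ and $s\geq 0$, we have for $s\ge a$
$$e^{\Lambda(s)}=1+\mathbb E\phi(sY)\ge1+\frac{\bar v\,\phi(s)}{16}\ge1+\frac{s^2}{16a^2}.$$
Thus $J_+\le a+4a\arctan4\le7a$. The same argument with $-Y$ bounds $J_-$.

*Step 3: $u_i(1-u_i)\le112\,aD_i$.* Consider the substitution $w\to1/w$, $M\to K-M$, $s\to-s$. In the integrals of Lemma 4, it exchanges $u_i$ with $1-u_i$ and $p_i$ with $q_i$, and it preserves $a$ and $D_i$. So we may assume $p_i\le\frac12$.

Let $F(s)=\mathbb P_s(N^{-i}\le M-1)$ and $f=-F'$. Then $f(s)=\sum_{j\ne i}\rho_{ij}(s)/v_i(s)$, so $D_i=v_if(0)$. We have $q_j(s)/q_j\le\max\{1,e^{-s}\}$, and (7) gives
$$f(s)\le f(0)\,e^{-\Lambda(s)}(q_i+p_ie^s)\max\{1,e^{-s}\}. \tag{8}$$
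For $s\ge0$, the likelihood ratio on the event $\{b_i=0,\ N\le M-1\}$ is at most $e^{-s-\Lambda(s)}$. Therefore
$$q_i(s)F(s)\le e^{-s-\Lambda(s)}q_iF(0). \tag{9}$$
In particular, $F(s)\le(p_i+q_ie^{-s})F(0)$, which means
$$q_i(1-e^{-s})F(0)\le\int_0^sf .$$
Letting $s\to0$ gives $q_iF(0)\le f(0)$. Taking $s=\log2$ and using (8) gives $\frac12q_iF(0)\le\frac32f(0)J_+$. Hence $F(0)\le6f(0)J_+$.

Now integrate by parts on the negative half-line:
$$u_i=p_iF(0)+\int_{-\infty}^0p_i(s)f(s)\,ds+\int_0^\infty v_i(s)F(s)\,ds .$$
Both integrands are at most $p_if(0)e^{-\Lambda(s)}$. For the first, this follows from (8). For the second, it follows from (9), $p_i(s)\le p_ie^s$ and $q_iF(0)\le f(0)$. By Step 2 and $q_i\ge\frac12$,
$$u_i\le p_if(0)(7J_++J_-)\le56\,a\,p_if(0)\le112\,aD_i .$$
Steps 1 and 3 prove the first inequality of the lemma.

*Step 4: the spectral gap.* Let $\rho$ be the matrix with off-diagonal entries $\rho_{ij}(0)$ and zero diagonal. Its entries are
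$$\rho_{ij}=p_ip_j\Big(\prod_kq_k\Big)\,\partial_i\partial_je_{M+1}(w).$$
The function $e_{M+1}^{1/(M+1)}$ is concave on the positive orthant [14]. So the Hessian of $e_{M+1}$, and hence $\rho$, has at most one positive eigenvalue. This is the Lorentzian property of [4].

The matrix with entries $\rho_{ij}/\sqrt{D_iD_j}$ has eigenvalue $1$ with eigenvector $(\sqrt{D_i})_i$. All its other eigenvalues are therefore nonpositive. Choose $\lambda$ with $\sum_iD_i(x_i-\lambda)=0$, and put $x'=x-\lambda\mathbf 1$. Then $x'^\top\rho x'\le0$, and
$$\sum_{i<j}\rho_{ij}(0)(x_i-x_j)^2=\sum_iD_ix_i'^2-x'^\top\rho x'\ge\sum_iD_i(x_i-\lambda)^2 .$$
Multiply by $a$ and apply Steps 1 and 3. ∎

### A.5 Proof of Theorem 6

Write $U=\mathbb E\Phi(S)$ and work in an eigenbasis of $S$. Define
$$\beta_{ij}=\mathbb E[(1-\Phi_{ii})\Phi_{jj}]>0,\qquad(\mathcal Lx)_i=\sum_{j\ne i}\gamma_{ij}(x_i-x_j).$$

*Step 1: derivatives.* By invariance under diagonal phases, $\mathbb E[(I-\Phi)_{ij}\Phi_{kl}]=0$ unless $\{i,k\}=\{j,l\}$ as multisets. Also $\Phi_{ii}(1-\Phi_{ii})=\sum_{j\ne i}|\Phi_{ij}|^2$. If $X$ has real diagonal $x$, expanding (6) therefore gives
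$$\dot U_{ii}=2(\mathcal Lx)_i,\qquad\dot U_{ij}=X_{ij}\beta_{ij}+\overline{X_{ji}}\beta_{ji}\quad(i\ne j), \tag{10}$$
$$\tfrac12\mathbb E\|\dot\Phi\|^2=x^\top\mathcal Lx+\sum_{i\ne j}|X_{ij}|^2\beta_{ij}. \tag{11}$$

Multiplying $S$ on the right by a rotation in the coordinates $i,j$ does not change the law of $\Phi$. For this motion, $X_{ij}=\sqrt{w_i/w_j}$ and $X_{ji}=-\sqrt{w_j/w_i}$. So (10) gives $w_i\beta_{ij}=w_j\beta_{ji}$. We may thus write $\beta_{ij}=\kappa_{ij}w_j$ with $\kappa_{ij}=\kappa_{ji}>0$, and
$$u_i-u_j=\beta_{ji}-\beta_{ij}=\kappa_{ij}(w_i-w_j). \tag{12}$$
For Hermitian $\dot S$, we have $X_{ij}=\dot S_{ij}/\sqrt{w_j}$. Hence, for $i\ne j$,
$$\dot U_{ij}=\kappa_{ij}(\sqrt{w_i}+\sqrt{w_j})\,\dot S_{ij}. \tag{13}$$

*Step 2: the inverse map.* Let $\Psi(l)$ be the expected sum of the $M$ largest of the numbers $l_k+\xi_k$, with $\xi_k$ independent standard logistic variables. By Lemma 4, $\nabla\Psi(\log w)=u$. The Hessian of $\Psi$ is $\mathcal L$, which is positive definite on $\mathbf 1^\perp$.

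By Jensen's inequality, $\Psi(l)$ is at least the sum of the $M$ largest $l_k$. So for any $u^\circ\in(0,1)^K$ with sum $M$, the function $\Psi(l)-\langle u^\circ,l\rangle$ is coercive and strictly convex on $\mathbf 1^\perp$. Its minimizer is the unique solution there of $\nabla\Psi=u^\circ$.

By (12), $S$ and $U$ have the same eigenspaces. It follows that $S\mapsto U$ is a bijection from the positive definite matrices of determinant one onto the interior of $\mathcal F_{\mathbb C}$, and that $S$ is real when $U$ is. By (10) and (13), its derivative is injective. The two manifolds have the same dimension, so the inverse is smooth.

*Step 3: $\kappa_{ij}(w_i+w_j)\ge c\,m_{ij}$.* Suppose $\delta=\log(w_i/w_j)>0$. Start with both weights equal to $\sqrt{w_iw_j}$, where $u_i=u_j$. Increase $\log w_i$ and decrease $\log w_j$ at unit speed for time $\delta/2$. By (10) and Lemma 5,
$$\dot u_i\ge c\,u_i(1-u_i),\qquad \dot u_j\le-c\,u_j(1-u_j).$$
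At the end of this motion, $\log\frac{u_i(1-u_j)}{u_j(1-u_i)}\ge c\delta$. Consequently,
$$\frac{u_i-u_j}{m_{ij}}\ge\tanh\frac{c\delta}2\ge c\tanh\frac\delta2=c\,\frac{w_i-w_j}{w_i+w_j}.$$
Now apply (12). The case $w_i=w_j$ follows by continuity.

*Step 4: the speed.* By (13) and Step 3, for $i\ne j$,
$$|X_{ij}|^2\beta_{ij}=\frac{|\dot U_{ij}|^2}{\kappa_{ij}(\sqrt{w_i}+\sqrt{w_j})^2}\le\frac{|\dot U_{ij}|^2}{c\,m_{ij}} .$$
For the diagonal, $x^\top\mathcal Lx=\frac12\sum_i\dot U_{ii}(x_i-\lambda)$ for every $\lambda$. Take the minimizing $\lambda$ in Lemma 5 and apply Cauchy–Schwarz to get
$$x^\top\mathcal Lx\le\frac1{4c}\sum_i\frac{\dot U_{ii}^2}{u_i(1-u_i)}\le\frac1c\sum_i\frac{\dot U_{ii}^2}{m_{ii}} .$$
Thus (11) gives $\mathbb E\|\dot\Phi\|^2\le224\,\|\dot U\|_U^2$. Integrate along the segment from $U$ to $U'$, using Minkowski's inequality and Lemma 3. This gives the constant $224\cdot\pi^2/2=112\pi^2$.

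The map $U\mapsto\Phi(S(U))$ is therefore Lipschitz from the metric $h$ into $L^2$, and it extends to the boundary by completeness. Limits in $L^2$ preserve the mean and are almost surely rank-$M$ projections. ∎

### A.6 Proof of Lemma 7

The law of $Z_0$ is invariant under multiplication by $e^{i\theta}$. Let $f$ be a polynomial in the matrix entries and let $g(0)=B$. The function $\zeta\mapsto f(g(\zeta Z_0))$ is holomorphic near the closed unit disk. The mean value property gives
$$\mathbb E_{Z\sim\nu_B}f(Z)=f(B). \tag{14}$$
In particular, $\nu_B$ has mean $B$.

The curve $B_r$ itself solves (4). So the flow is a Möbius map taking $B$ to $B_r$, and $Z_r\sim\nu_{B_r}$. We drop the index $r$. Since $Z$ is unitary and $A^*=\bar A$,
$$\|\dot Z\|^2=2\|A\|^2-2\operatorname{Re}\operatorname{tr}(\bar AZ\bar AZ).$$
The trace is a polynomial in the entries of $Z$. Hence (14) gives $\mathbb E\|\dot Z\|^2=2\operatorname{Re}\operatorname{tr}(A^*\dot B)$.

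In real form, the equation for $A$ reads $\hat A-\hat B\hat A\hat B=2\dot H$. Let $\tau_i$ be the eigenvalues of $\hat B$. In its eigenbasis, $\hat A_{ij}=2\dot H_{ij}/(1-\tau_i\tau_j)$, and the numbers $m_{ij}$ of $H$ equal $(1-\tau_i\tau_j)/2$. Therefore
$$\mathbb E\|\dot L\|^2=\tfrac12\mathbb E\|\dot Z\|^2=\operatorname{tr}(\hat A\dot H)=\|\dot H\|_H^2 .$$
By Minkowski's inequality and Lemma 3, $\mathbb E\|L(Z)-L(Z')\|^2\le\frac{\pi^2}2h(H,H')^2$.

Finally, multiplication by $i$ is an orthogonal map of $\mathbb R^{2M}$ that conjugates $H$ to $I-H$ and $H'$ to $I-H'$. So $h(H,H')^2=2\|\sqrt H-\sqrt{H'}\|^2$. ∎

### A.7 Proof of Lemma 8

Replace $V$ by $Va$ with $a$ unitary, and let $Q$ be the real orthogonal matrix of $z\mapsto\bar az$. Then $R$ becomes $RQ$, $O$ becomes $OQ$, and $B$ becomes $a^\top Ba$. The matrix $a^\top Za$ has law $\nu_{a^\top Ba}$, and $L(a^\top Za)=Q^\top L(Z)Q$. So the law of $\Pi$ is unchanged.

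Let $\epsilon=\|V-V'\|=\|R-R'\|$. The Araki–Yamagami inequality [2] states that
$$\|(R^\top R)^{1/2}-(R'^\top R')^{1/2}\|\le\sqrt2\,\|R-R'\| .$$
Thus $\|\sqrt H-\sqrt{H'}\|\le\sqrt2\,\epsilon$.

Write $L=L(Z)$ and $L'=L(Z')$. The projections $\Pi$ and $\Pi'$ have equal rank, and $(I-\Pi')O'L'=0$. Hence
$$\|\Pi-\Pi'\|=\sqrt2\,\|(I-\Pi')OL\|\le\sqrt2\,\|OL-O'L'\|\le\sqrt2\left(\|(O-O')L\|+\|L-L'\|\right).$$
Since $\mathbb EL=H$,
$$\left(\mathbb E\|(O-O')L\|^2\right)^{1/2}=\|(O-O')\sqrt H\|=\|R-R'+O'(\sqrt{H'}-\sqrt H)\|\le(1+\sqrt2)\,\epsilon .$$
Lemma 7 gives $(\mathbb E\|L-L'\|^2)^{1/2}\le\pi\sqrt2\,\epsilon$. The resulting constant is $(\sqrt2+2+2\pi)^2<95$. ∎

### A.8 Proof of Theorem 2

Passing to complements preserves $h$ and $\|\Pi-\Pi'\|$, so assume $2M\le K$.

Let $U\in\mathcal F$ be interior. Since $S(U)$ is real and invertible, the matrix $R$ formed from a basis of $S(U)G$ has the same rank as $[\operatorname{Re}G,\operatorname{Im}G]$. This rank is $2M$ almost surely. Let $\mu_U$ be the law of the projection (3), averaged over $G$. By Lemma 8, it does not depend on the choice of basis. Its mean is $\mathbb E\operatorname{Re}\Phi(S(U))=U$.

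For interior $U$ and $U'$, use the same $G$, align the two complex bases, and apply the flow (4). Lemma 8, inequality (1) and Theorem 6 give
$$\mathbb E\|\Pi-\Pi'\|^2\le95\cdot112\pi^2\,h(U,U')^2\le C\,h(U,U')^2 .$$
In Algorithm 1, $Z_t$ has law $\nu_{B_t}$ conditionally on $G$, and consecutive outputs are coupled in exactly this way. Together with (1), this proves the theorem for interior sequences.

The same bound shows that $U\mapsto\mu_U$ is $\sqrt C$-Lipschitz from $h$ to the quadratic Wasserstein distance on laws of rank-$M$ projections. This Wasserstein space is complete, and the interior matrices are dense in $(\mathcal F,h)$. So the map extends to $\mathcal F$ with the same Lipschitz constant, and $\mu_U$ still has mean $U$.

For a general sequence, draw $\Pi_1\sim\mu_{U_1}$. Upon receiving $U_{t+1}$, draw $\Pi_{t+1}$ from its conditional law given $\Pi_t$ under an optimal coupling of $\mu_{U_t}$ and $\mu_{U_{t+1}}$. By induction, $\Pi_t\sim\mu_{U_t}$ for all $t$, and each step obeys the bound. Output aligned encoders and apply (1). ∎

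### A.9 Proof of Theorem 9

Identify $\mathbb R^2$ with $\mathbb C$. For $x\in[-1,1]^2$, put
$$z(x)=\sin\!\big(\tfrac\pi2\|x\|_\infty\big)\frac{x}{\|x\|_2},\qquad\tau(x)=\cos\!\big(\tfrac\pi2\|x\|_\infty\big),$$
with $z(0)=0$. Both functions are Lipschitz. Let $U(x)=I_{M-1}\oplus\frac12(I+\hat z(x))\oplus0$. We have
$$\sqrt{\tfrac12(I\pm\hat z)}=\frac{(1+\tau)I\pm\hat z}{2\sqrt{1+\tau}} .$$
So $h(U(x),U(x'))\le C_0\|x-x'\|_2$ for a universal constant $C_0$.

Restrict $x$ to the grid of spacing $1/n$, where $n\ge2$. A random projection almost surely fixes the vectors fixed by its mean, and annihilates those annihilated by its mean. Hence, almost surely at all grid points,
$$\Pi(U(x))=I_{M-1}\oplus\tfrac12(I+\hat f(x))\oplus0,\qquad|f(x)|=1,$$
with $f(x)=x/\|x\|_2$ on the boundary of the square.

Fix such an outcome. For each grid edge $e$, let $\omega_e\in[-\pi,\pi]$ be the change of the angle of $f$, taken with opposite signs in the two directions. Boundary edges have $|\omega_e|\le1/n$, and their sum around the square is $2\pi$.

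Let $r\le n/2$ be a power of two, and let $j\in\{0,\ldots,r-1\}$. Cut the square along all horizontal and vertical grid lines whose index is $j$ modulo $r$. The sums of $\omega$ around the resulting rectangles are multiples of $2\pi$, and they add up to $2\pi$. So some rectangle has $\sum|\omega_e|\ge2\pi$ on its perimeter, which has at most $4r$ edges.

The edges with $|\omega_e|\le\pi/(4r)$ contribute at most $\pi$, and they include all boundary edges of the square. The remaining edges lie on the cutting lines, and different values of $j$ use disjoint sets of such edges. Summing over $j$ gives
$$\sum_e|\omega_e|\,\mathbf 1\{|\omega_e|>\pi/(4r)\}\ge\pi r .$$
Divide by $r$ and sum over the $\lfloor\log_2n\rfloor$ choices of $r$. The reciprocals of the powers of two exceeding $\pi/(4|\omega_e|)$ sum to at most $8|\omega_e|/\pi$. Therefore
$$\sum_e\omega_e^2\ge\frac{\pi^2}8\lfloor\log_2n\rfloor .$$

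Across an edge, $\|\Pi-\Pi'\|^2=\frac12|f-f'|^2\ge2\omega_e^2/\pi^2$. There are at most $12n^2$ edges. Taking expectations, some edge satisfies
$$\mathbb E\|\Pi-\Pi'\|^2\ge\frac{\lfloor\log_2n\rfloor}{48n^2},\qquad h\le\frac{C_0}n .$$
Choose $n=\lceil C_0/\epsilon\rceil$. ∎

### A.10 Proof of Corollary 10

Let $\Omega(U)=\operatorname{tr}[U\log U+(I-U)\log(I-U)]$, which takes values in $[-D,0]$ on $\mathcal F$. With $\eta=2\sqrt{D/T}$, apply Theorem 2 to
$$U_t=\arg\max_{U\in\mathcal F}\Big\{\eta\sum_{i<t}y_i^\top Uy_i-\Omega(U)\Big\}.$$
The maximizer is interior. Writing $\psi(u)=\log\frac u{1-u}$, the optimality condition says that $\psi(U_t)$ equals $\eta\sum_{i<t}y_iy_i^\top$ up to a multiple of $I$. Since $\Delta_t=U_{t+1}-U_t$ has trace zero,
$$\eta\,y_t^\top\Delta_ty_t=\operatorname{tr}\big[(\psi(U_{t+1})-\psi(U_t))\Delta_t\big].$$

For scalars $u,u'\in(0,1)$, we have $\psi'\ge4$ and $(\log u-\log u')(u-u')\ge4(\sqrt u-\sqrt{u'})^2$. Apply the latter also to $1-u$ and $1-u'$. Expanding the trace in the eigenbases of the two matrices gives
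$$\eta\,y_t^\top\Delta_ty_t\ge4\max\{\|\Delta_t\|^2,\ h(U_t,U_{t+1})^2\}.$$
Since $y_t^\top\Delta_ty_t\le\|\Delta_t\|$, it follows that $\|\Delta_t\|\le\eta/4$ and $h(U_t,U_{t+1})^2\le\eta^2/16$.

By unbiasedness and the be-the-leader inequality, the expected regret is at most
$$\frac D\eta+\sum_ty_t^\top\Delta_ty_t\le\frac D\eta+\frac{\eta T}4=\sqrt{DT}.$$
By Theorem 2, the total expected drift is at most $C\eta^2T/16=CD/4$. ∎
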